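# Repeated Weight Averaging Delays Noise Memorization Exponentially: Sharp Convergence Times for DART

Claude

*Autonomous unpublished manuscript*

## Abstract

Diversify-Aggregate-Repeat Training (DART) trains several copies of a network on different augmentations and periodically averages their weights. Jain et al. support it with an approximate calculation in a patch model, according to which averaging postpones the memorization of noise by a polynomial factor. In this work, we analyse the exact logistic-loss dynamics in that model and prove that the delay is exponential. In high dimension, we determine the exponent for every noisy patch, including its leading constant. We also obtain bounds that separate zero, one and repeated aggregations, and remove the factor $K$ from the time needed to learn $K$ features when one feature dominates each branch and the initialization is small. Finally, we give an instance on which DART has vanishing test error, while Mixed-Training and one-shot averaging both stay at chance level.

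## 1. Introduction

A network can fit a training example by learning the feature that determines its label, or by memorizing its noise. Which of these happens first largely decides whether the network generalizes. Shen et al. [2] showed that rare features lose this race, and that augmentations help by balancing the feature frequencies.

Jain et al. [1] proposed DART, in which $m$ branches are trained on different augmentations and are reset to their average at regular intervals. In their experiments, DART outperforms Mixed-Training (MT), which trains one model on all the augmentations. Its accuracy drops when the intervals are too long. Their main theoretical claim is that an intermediate aggregation lengthens the time needed to learn noise. The derivation holds the derivative of the loss fixed, covers one intermediate aggregation, and gives no bound on the test error.

We follow the actual dynamics through arbitrarily many aggregations. Table 1 compares the resulting convergence times. Our contributions are listed below.

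- We prove that DART learns every feature and keeps all noise at its initial scale for an exponentially long time. This needs neither independent noise across branches nor $d\gg n^2$ (Proposition 1).
- We give an asymptotically exact formula for the logarithm of the memorization time of each noisy patch (Proposition 2).
- We show that one aggregation already turns a polynomial memorization time into an exponential one, and that repetition enlarges the exponent (Proposition 3).
- We show that an intermediate period can succeed when short periods, MT and one-shot averaging all fail (Proposition 4 and Corollary 4.1).

**Table 1. Convergence times**, with $\tau_f=\sigma_0^{2-q}$ and $\tau_\epsilon=\tau_f/\sigma^q$. The last column is for the cyclic case of Section 4 with independent noise, under (1), (3), $\lambda\ll n\tau_\epsilon$ and $n\rho_K\ll\sigma^q$. Its noise entries give the first time that some branch learns a noisy patch. Lower bounds on that time also apply to the averaged model, which is the one considered in [1].

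| Event | Estimate in [1] | Proved here |
|---|---|---|
| All features learned | $K\tau_f$ | $\tilde O(\tau_f/\rho_1+K^{q-2}/\rho_K)$ for the least $\lambda$ in (1) |
| Noise learned, no intermediate aggregation | $nm\tau_\epsilon$ | $O(n\tau_\epsilon)$ |
| Noise learned, one aggregation at time $\lambda$ | $\lambda+nm^{q-2}d^{(q-2)/2}/\sigma^{2q-2}$ | $\exp\tilde\Theta(n\rho_K\tau_\epsilon)$ |
| Noise learned, repeated aggregation | not analysed | $\exp\tilde\Theta(n\tau_\epsilon)$ |

## 2. Background: Convergence Times in the Patch Model

Near a small initialization, the correlation $z$ between a channel and a patch grows at a rate proportional to $z^{q-1}$. A feature of frequency $\rho$ is therefore learned in time about $\tau_f/\rho$, and a noisy patch in time about $n\tau_\epsilon$ [2].

Propositions 1–3 of [1] adapt this calculation to averaged models and give the middle column of Table 1. The two estimates for noise assume independent noise across branches and $d\gg n^2$. They are written with $O(\cdot)$, but they serve as measures of how long memorization is postponed. The guarantee that one wants is therefore a lower bound.

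## 3. Related Works

### 3.1. Feature learning in a single network

The data model comes from Shen et al. [2], who build on Allen-Zhu and Li [3]. We use their comparison of growth rates near initialization, together with the signal-noise decomposition of Cao et al. [4]. Proposition 3(b) is a version of the failure of unaugmented training proved in [2]. The logarithmic growth of margins under the logistic loss, which underlies our exponential time scale, is well known [5].

### 3.2. Averaging the weights of several networks

Model Soups [6] average once. PAPA [7] averages repeatedly, and one of its variants essentially coincides with DART. Periodic averaging is also the update rule of Federated Averaging, whose signal and noise dynamics were studied by Huang et al. [8] and Jhunjhunwala et al. [9]. Li et al. [10] treat decentralized ReLU networks and give a sufficient upper bound on the period. They also use the fact that averaging cannot increase the largest coefficient. These works bound the training and test errors over polynomial horizons. To our knowledge, none of them determines the eventual memorization time.

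The closest result to our separation is that of Bao et al. [11]. In a different heterogeneous data model, they prove that local updates learn features which global updates miss. The idea that local training protects such features is theirs. Corollary 4.1 adds a single instance, in the model of [1], on which both frequent averaging and one-shot averaging fail while an intermediate period succeeds.

## 4. Theoretical Results

**Preliminaries and Setup:** Let $v_1,\dots,v_K\in\mathbb R^d$ be orthonormal. An input of type $k$ with label $y=\pm1$ is $x=(yv_k,\epsilon)$, where $\epsilon\sim\mathcal N(0,\sigma^2I_d/d)$. The network is
$$F(w,x)=\sum_{c=1}^C\sum_{p=1}^2\phi(w_c\cdot x_p).$$
Here $\phi$ is the odd function with derivative $\psi(z)=\min(|z|,1)^{q-1}$, and $q\ge3$. Put $\xi=y\epsilon$ and $\Phi_w(p)=\sum_c\phi(w_c\cdot p)$. The margin is then $yF(w,x)=\Phi_w(v_k)+\Phi_w(\xi)$, so we identify an example with the pair $(v_k,\xi)$.

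A model has *learned* a patch $p$ if $\max_c w_c\cdot p\ge1/C$. We write $\mathrm{err}_k(w)$ for the probability that a fresh example of type $k$ has margin at most zero.

**Data Augmentations:** Branch $j\in[m]$ has a dataset $D_j$ of $n$ examples, of which a fraction $\rho_{jk}>0$ have type $k$. The noisy patches come from a pool $\xi_1,\dots,\xi_N$ of independent $\mathcal N(0,\sigma^2I_d/d)$ vectors. Each of them occurs once in each of exactly $nm/N$ branches, and the pairing with features is fixed in advance.

The case $N=nm$ is the independent noise assumed in [1]. The case $N=n$ describes augmentations that leave the noise unchanged. Put
$$\bar\rho_k=\frac1m\sum_j\rho_{jk},\qquad \bar\rho=\min_k\bar\rho_k,\qquad \rho_*=\min_k\max_j\rho_{jk},\qquad \rho_{\min}=\min_{j,k}\rho_{jk}.$$
In the *cyclic case* of [1, 2], $m=K$ and the branches carry the $K$ cyclic shifts of frequencies $\rho_1\ge\dots\ge\rho_K$. Then $\bar\rho_k=1/K$, $\rho_*=\rho_1$ and $\rho_{\min}=\rho_K$.

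**Weight Averaging:** All branches share an initialization with independent channels $w_c(0)\sim\mathcal N(0,\sigma_0^2I_d)$. The weights $w^j$ follow gradient flow on the mean logistic loss over $D_j$. At times $\lambda,2\lambda,\dots$, every $w^j$ is replaced by $\bar w=\frac1m\sum_jw^j$. The aggregation times divide training into *rounds*. One-shot averaging outputs $\bar w$ without ever resetting the branches. MT is gradient flow on the mean of the $m$ losses.

**Notation:** Fix $\delta\in(0,1)$, and put
$$L=\max\{C,\log(mN/\sigma_0)\},\qquad \tau_f=\sigma_0^{2-q},\qquad \tau_\epsilon=\sigma^{-q}\sigma_0^{2-q}.$$
The symbol $O(\cdot)$ hides constants that depend only on $q$. The symbols $\lesssim$, $\tilde O$ and $\tilde\Theta$ hide powers of $L$ whose exponents depend only on $q$. We write $X\ll Y$ for $L^BX\le Y$, where $B=B(q)$ is a sufficiently large constant, chosen after those exponents. For polylogarithmic width, as in [2], all these factors are polylogarithmic.

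Throughout, we assume $\sigma\ge1$, $\sigma\sigma_0\ll1$, $d\gg1$ and $C\ge\max\{C_0,6\log(4N/\delta)\}$, where $C_0=C_0(q)$ is a large constant.

We call the period *long* if
$$\lambda\gg\max\{\tau_f/\rho_*,\ m^{q-2}/\rho_{\min}\}.\tag{1}$$
Set $T_f=\lambda$ if (1) holds, and $T_f=\max\{\tau_f/\bar\rho,\ m\lambda\}$ otherwise.

**Propositions:** All the statements below hold on a single event of probability at least $1-\delta$. They are proved in Appendix A.

**Proposition 1.** *Suppose that $\lambda$ and $H$ satisfy*
$$\lambda\ll n\tau_\epsilon,\qquad \max\{T_f,H/\bar\rho\}\ll\min\{N,\sqrt d\}\,\tau_\epsilon,\qquad L^2\le H\ll\sigma_0\sqrt d/K.\tag{2}$$
*Then the following hold for a time $T_1\lesssim T_f$. Under (1), one can take $T_1=2\lambda$.*

*(a) Throughout $[T_1,e^H]$, the averaged model and every branch have learned every feature.*

*(b) Throughout $[0,e^H]$, we have $|w^j_c\cdot\xi_i|\le2L\sigma\sigma_0$ for all $j,c,i$. In particular, no noisy patch is learned.*

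*(c) Throughout $[T_1,e^H]$, we have $\mathrm{err}_k(\bar w)\le2C\exp\big(-1/(18C^4\sigma^2\sigma_0^2)\big)$ for all $k$.*

The exact formula and the negative results use a stronger polynomial condition on the dimension, which we have not optimized:
$$d\ge(LN/\sigma_0)^{6q+4}.\tag{3}$$

**Proposition 2.** *Assume (3), $N=nm$, $\lambda\ll n\tau_\epsilon$ and $nm\bar\rho\gg\sigma^q$. Let $I_k$ index the noisy patches paired with $v_k$, and put*
$$u_i=\max_c w_c(0)\cdot\xi_i,\qquad \omega_i=\frac1{(q-2)\|\xi_i\|^2u_i^{q-2}},\qquad \eta=\sqrt{\frac{\log(8K/\delta)}C}.$$
*For every $k$ and $i\in I_k$, the first time $T(\xi_i)$ at which $\bar w$ learns $\xi_i$ satisfies*
$$\log T(\xi_i)=(1+O(\eta))\,\frac C2\sum_{l\in I_k}\min\{\omega_i,\omega_l\}.\tag{4}$$
*Moreover, whether or not $\eta$ is small,*
$$T(\xi_i)=\exp\tilde\Theta\!\left(\frac{nm\bar\rho_k}{\sigma^q\sigma_0^{q-2}}\right).$$

**Proposition 3.** *(a) Suppose that the only aggregation is at time $\lambda$. Assume (1), and assume (2) with $(N,\bar\rho)$ replaced by $(n,\rho_{\min})$. Then the conclusions of Proposition 1 hold. If (3) also holds, branch $j$ learns each of its noisy patches paired with $v_k$ by time $\exp O(Cn\rho_{jk}\tau_\epsilon+L)$.*

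*(b) Suppose that there is no aggregation, that (3) holds, and that $n\rho_{jk}\ll\sigma^q$. Then branch $j$ learns each of its noisy patches paired with $v_k$ by time $5\cdot4^qn\tau_\epsilon$. Further, $\max_c|w^j_c\cdot v_k|\le2L\sigma_0$ until time $\exp((\sigma\sigma_0)^{2-q})$.*

Call $v_k$ *dormant* if $\max_c|\bar w_c\cdot v_k|\le2L\sigma_0$. For MT, $\bar w$ denotes the single trained model.

**Proposition 4.** *Consider the cyclic case under (3). Let $L\le H\le(\sigma\sigma_0)^{2-q}$, and restrict to times $t\le e^H$. A dormant feature has $\mathrm{err}_k(\bar w)\ge\frac12-2L^2/\sigma$. In addition:*

*(a) For MT, and for DART with $\lambda\ll\tau_f/\rho_1$, all features are dormant while $t\ll K\tau_f$. All but $\tilde O(N/\sigma^q)$ of them are dormant throughout.*

*(b) If $n\ll\sigma^q$, all features are dormant throughout, whatever the aggregation times.*

*(c) If $n\rho_2\ll\sigma^q$, one-shot averaging satisfies, for every $k$,*
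$$\mathrm{err}_k(\bar w)\ge\frac12-\frac{2L^2}\sigma-\frac{4LH}{K\sigma\sigma_0}.$$

**Corollary 4.1.** *For every $q\ge3$ there are cyclic instances, with $K\to\infty$, $N=n$ and $n,d$ polynomial in $K$, and a period $\lambda$ polynomial in $K$, for which the following holds with probability at least $1-1/K$. At every time in $[2\lambda,\exp(K^{1/3})]$, the balanced test error $\frac1K\sum_k\mathrm{err}_k$ is*

- *at most $\exp(-K^{1-o(1)})$ for DART with period $\lambda$;*
- *at least $\frac12-o(1)$ for training on a single $D_j$, for MT, for one-shot averaging, and for DART with any period $\lambda'\ll\tau_f$.*

## 5. Analysis of the Theoretical Results

### 5.1. Learning robust features

In the cyclic case, MT sees every feature at frequency $1/K$. With a long period, each feature leaves the initialization in the branch where its frequency is $\rho_1$. Aggregation hands a $1/K$ share of it to all the other branches, and they finish learning it in the second round.

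Suppose that $\rho_1$ is constant, $K^{q-2}/\rho_K\le\tau_f$, and (3) holds. DART then learns all features in time $\tilde O(\tau_f)$, provided that $n/\sigma^q$ exceeds a fixed power of $L$. This is true however the noise is shared between branches. By Proposition 4(b), the condition on $n$ is sharp up to powers of $L$ on the horizon of that proposition. When $N=n$, Proposition 4(a) shows that MT needs $n\gtrsim K\sigma^q$ to learn even half of the features on the same horizon.

### 5.2. Resistance to noisy features

A noisy patch $\xi_i$ is learned once its example has accumulated a total gradient weight of about $\omega_i$. The same weight also drives the feature $v_k$ of that example. By the time $\xi_i$ is learned, each example $l\in I_k$ has contributed about $\min\{\omega_i,\omega_l\}$ to each of the roughly $C/2$ channels aligned with $v_k$. The margin grows only like $\log t$, which leads to (4).

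This mechanism differs from the cancellation of noise proposed in [1]. Averaging retains a $1/m$ share of whatever a branch has memorized, and our upper bound on the memorization time does not grow with $d$.

In the cyclic case with independent noise and short periods, condition (2) includes the condition $K\sigma^q\ll\sqrt d$ of [1] and the necessary condition $n\gg\sigma^q$. The requirement $KH\ll\sigma_0\sqrt d$ is additional. It controls the overlap between the growing features and the noisy patches.

### 5.3. Effect of repeating the aggregation

Without aggregation, a branch memorizes the examples of its rare features in polynomial time. The same happens if the first aggregation comes after time $5\cdot4^qn\tau_\epsilon$. Hence the upper limit $\lambda\ll n\tau_\epsilon$ is sharp up to powers of $L$.

One timely aggregation supplies the missing features. From then on, however, a branch must sustain a rare feature with its own $n\rho_K$ examples. Under repeated aggregation, all $n$ examples of that feature across the branches share this work. With independent noise, the exponent therefore gains a factor $1/\rho_K\ge K$, up to powers of $L$.

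## 6. Conclusion

We have shown that aggregation postpones memorization in the patch model for an exponentially long time, and we have computed the exponent. We have also shown that an intermediate period can decide whether the model generalizes.

As in the theory of [1], the results concern gradient flow with two patches and no warm-up phase. The exact formula and the negative results require (3). The separation from MT in test error uses noise that is shared across augmentations. With independent noise, the advantage that we prove over MT is in the time needed to learn the features.

## A. Proofs of the Theoretical Results

A *patch* $p$ is one of the $v_k$ or $\xi_i$. In subscripts, $k$ stands for $v_k$, and $i,l$ stand for $\xi_i,\xi_l$. Put $(\sigma_p,\tau_p)=(1,\tau_f)$ for features and $(\sigma_p,\tau_p)=(\sigma,\tau_\epsilon)$ for noise. Write $z^0_{cp}=w_c(0)\cdot p$. A bar denotes the mean over branches.

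We use repeatedly that $K\le n\le N$, and that $m,N,\sigma,\tau_f,\tau_\epsilon$ and $1/\rho_{\min}$ are all at most $e^{O(L)}$.

**Lemma 1.** *With probability at least $1-\delta$, the following hold for all channels $c$, features $v_k$ and patches $p\ne p'$.*

1. *$\sigma_p^2/2\le\|p\|^2\le2\sigma_p^2$, $\ |p\cdot p'|\le L\sigma_p\sigma_{p'}/\sqrt d$, and $\|w_c(0)\|\le2\sigma_0\sqrt d$.*
2. *$|z^0_{cp}|\le L\sigma_p\sigma_0$, and $\max_cz^0_{cp}\ge\sigma_p\sigma_0/2$.*
3. *The counts $C_k^-=\#\{c:z^0_{ck}\ge\sigma_0/L\}$ and $C_k^+=\#\{c:z^0_{ck}>0\}$ are both $(1+O(\eta))C/2$.*
4. *Under (3), $w_1(0)$ is at distance at least $\sigma_0\sqrt d/2$ from the span $V$ of the patches and $w_2(0),\dots,w_C(0)$.*

*Proof.* We have $\Pr(\chi_r^2\notin[r/2,2r])\le2e^{-r/16}$. This gives the norm bounds. It also gives item 4, since $\dim V\le d/2$.

Conditionally on a patch that obeys its norm bound, each upper bound on an inner product with it fails with probability at most $2e^{-L^2/4}$. There are $O((N+C)^2)$ events so far, and their total failure probability is at most $\delta/4$.

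A standard Gaussian is below $1$ with probability less than $e^{-1/6}$. Hence the lower bounds in item 2 fail with total probability at most $2Ne^{-C/6}\le\delta/2$.

The counts in item 3 are binomial, with success probabilities in $[\frac12-\frac1L,\frac12]$. Hoeffding's inequality gives item 3 with failure probability at most $\delta/4$. ∎

We work on this event from now on. A channel that maximizes $z^0_{cp}$ is called *leading* for $p$.

**Coefficient dynamics:** For a training example with margin $f$ in its branch, put $g=1/(1+e^f)$. Let $\gamma^j_p$ be $1/n$ times the sum of $g$ over the examples of $D_j$ that contain $p$. Then
$$w^j_c=w_c(0)+\sum_pb^j_{cp}\frac p{\|p\|^2},\qquad \dot b^j_{cp}=\|p\|^2\gamma^j_p\,\psi(z^j_{cp}),\qquad z^j_{cp}:=w^j_c\cdot p.\tag{5}$$
The coefficients start at zero, are nondecreasing within rounds, and are averaged at each aggregation. Thus $\bar b_{cp}$ is continuous and nondecreasing. By Lemma 1,
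$$|z^j_{cp}-z^0_{cp}-b^j_{cp}|\le\sigma_pE,\qquad E:=\frac{2L}{\sqrt d}\max_{j,c}\sum_{p}\frac{b^j_{cp}}{\sigma_p}.\tag{6}$$

For a convex function of the coefficients, neither its maximum nor its mean over branches increases at an aggregation. This justifies the continuity arguments below.

Call $[0,t]$ *regular* if $E\le\sigma_0/L$ on it. Put $M^j_p=\sum_c\phi(b^j_{cp})\ge0$. Since $\phi$ is 1-Lipschitz, regularity gives $|\Phi_{w^j}(p)-M^j_p|\le2CL\sigma\sigma_0\le1/L$. Every example $(v_k,\xi_i)$ of $D_j$ therefore satisfies
$$\tfrac13e^{-M^j_k-M^j_i}\le g\le2e^{-M^j_k-M^j_i}.\tag{7}$$
If branch $j$ has not learned $\xi_i$, then all $b^j_{ci}\le2/C$. In that case $M^j_i=O(C^{-2})$, and
$$\tfrac14e^{-M^j_k}\le g\le2e^{-M^j_k}.\tag{8}$$

The next three lemmas hold for any aggregation times. They also hold for MT, viewed as one branch with $nm$ examples.

**Lemma 2.** *On a regular interval, $e^{M^j_p(t)}\le1+4C\sigma^2t$, and within rounds $\frac d{dt}e^{M^j_k}\le2C\rho_{jk}$. If also $t\le e^H$ with $H\ge L$, then every $b^j_{cp}\le4H$.*

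*Under (3), put $R=LN/\sigma_0$ and $\zeta=R^{-2q}$. Then $E\le\zeta$ on $[0,\exp(R^q)]$, so this interval is regular.*

*Proof.* By (5), $\dot M^j_p\le C\|p\|^2\gamma^j_p$. By (7), $\gamma^j_p$ is at most $2e^{-M^j_p}$ times the fraction of examples that contain $p$. This bounds the derivative of $e^{M^j_p}$ by $4C\sigma^2$ in general, and by $2C\rho_{jk}$ for $p=v_k$.

The function $M^j_p$ is convex in the nonnegative coefficients, so its maximum over $j$ does not increase at aggregations. The first bound follows. Since $b\le\phi(b)+1$ for $b\ge0$, we obtain $b^j_{cp}\le4H$.

Under (3), on any regular initial part of $[0,\exp(R^q)]$, we get $E\le16LNR^q/\sqrt d\le\zeta/2$. As $\zeta<\sigma_0/L$, regularity cannot be lost. ∎

**Lemma 3.** *Let $[0,t]$ be regular, with $t\le e^H$ and $H\ge L$. Then*
$$\int_0^t\bar\gamma_p\le4^q\max\{\tau_p,H/\sigma_p^2\}.$$
*The same bound holds for the integral of $\gamma^j_p$ over any part of a single round within $[0,t]$. If branch $j$ has not learned $p$ during that part, the latter integral is at most $4^q\tau_p$.*

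*Proof.* Let $c$ be leading for $p$. Put $x_0=\sigma_p\sigma_0/4$ and $x^j=x_0+b^j_{cp}\le5H$. By (6), $z^j_{cp}\ge x^j$.

The function $W(x)=\int_x^{5H}dz/\psi(z)$ is convex, decreasing and nonnegative on $[x_0,5H]$. Within rounds,
$$\frac d{dt}W(x^j)\le-\tfrac12\sigma_p^2\gamma^j_p.$$
By Jensen's inequality, the mean of $W(x^j)$ does not increase at aggregations. Both integrals are therefore at most
$$2\sigma_p^{-2}W(x_0)\le2\sigma_p^{-2}(x_0^{2-q}+5H)\le4^q\max\{\tau_p,H/\sigma_p^2\}.$$
If $p$ is not learned, then $x^j\le1$, and $W(x^j)$ decreases by at most $x_0^{2-q}$. This gives the last claim. ∎

**Lemma 4.** *Assume (3), and let $w$ be a branch or the averaged model at any time. If $\max_c|w_c\cdot v_k|\le A$, then $\mathrm{err}_k(w)\ge\frac12-CA/(\sigma\sigma_0)$.*

*Proof.* By convexity of $\phi$ on $[0,\infty)$, we have $|\Phi_w(v_k)|\le C\phi(A)\le\phi(CA)$.

Let $\xi$ be fresh noise, and condition on its projection onto $V$. By (5), this fixes $w_c\cdot\xi$ for all $c\ge2$. By Lemma 1, $w_1\cdot\xi$ remains Gaussian with standard deviation at least $\sigma\sigma_0/2$.

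Since $\psi$ is even and nondecreasing in $|z|$, the function $\phi$ increases by at least $2\phi(r)$ on every interval of length $2r$. The event $|\Phi_w(\xi)|\le\phi(CA)$ thus confines $w_1\cdot\xi$ to an interval of length at most $2CA$. Its probability is at most $2CA/(\sigma\sigma_0)$.

Finally, the unconditional law of $\Phi_w(\xi)$ is symmetric. Hence $\Pr(\Phi_w(\xi)<-\phi(CA))\ge\frac12-CA/(\sigma\sigma_0)$. ∎

### A.1. Convergence time of feature patches

*Proof of Proposition 1.* Let $t_*\le e^H$ be maximal such that, on $[0,t_*]$,
$$E\le\sigma_0/L\qquad\text{and}\qquad b^j_{ci}\le\sigma\sigma_0/L\ \text{ for all }j,c,i.\tag{9}$$
On this interval, $|z^j_{ci}|\le2L\sigma\sigma_0$, and (8) holds for every example. Call a round *complete* if it ends by time $t_*$. Fix $k$ and put $\Sigma^j=\sum_cb^j_{ck}$, so that $\Sigma^j-C\le M^j_k\le\Sigma^j$.

**Step 1: two long rounds suffice.** Assume (1), and suppose that the first two rounds are complete.

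For a channel $c$, put $X=z^0_{ck}+b^j_{ck}-\sigma_0/L$, so that $X\le z^j_{ck}$. Suppose that a round starts with $X\ge x$, where $x\in(0,1]$. As long as $\Sigma^j\le2$, we have $X\le3$, and (8) gives $\dot X\ge\rho_{jk}\psi(X)/30$. Hence $\Sigma^j\ge2$ at the end of the round whenever
$$\lambda\ge30(x^{2-q}+2)/\rho_{jk}.$$

In the first round, apply this with the leading channel, $x=\sigma_0/4$, and a branch with $\rho_{jk}\ge\rho_*$. We obtain $\bar\Sigma(\lambda)\ge2/m$, so some channel has $\bar b_{ck}(\lambda)\ge2/(mC)$.

If $2L\sigma_0\le1/(mC)$, that channel starts the second round with $X\ge1/(mC)$. Otherwise the leading channel starts it with $X\ge\sigma_0/4\ge1/(8mL^2)$. In both cases, (1) gives $\Sigma^j\ge2$ in every branch by time $2\lambda$.

Consequently, some channel $c_k$ has $\bar b_{c_kk}(2\lambda)\ge2/C$. From then on, every branch satisfies
$$b^j_{c_kk}\ge2/C,\qquad z^j_{c_kk}\ge1/C,\qquad \dot b^j_{c_kk}\ge C^{1-q}\gamma^j_k.\tag{10}$$

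**Step 2: the total weight of an example.** Let $G$ be the maximum of $\int_0^{t_*}g$ over all branches and examples. We claim that
$$G\lesssim T_f+H/\bar\rho.\tag{11}$$

Let $\mu_r$ be the common value of $M^j_k$ at the start of round $r=0,1,\dots$. This sequence is nondecreasing. Let $\Gamma^j_r$ be the integral of $\gamma^j_k$ over round $r$, and let $\Delta^j_r$ be the increase of $\Sigma^j$ during that round.

Call a complete round *calm* if $\Delta^j_r\le1$ for every $j$. In a calm round, $M^j_k\le\mu_r+1$. Averaging the lower bound in (8) over branches gives
$$\lambda e^{-\mu_r}\le11\,\bar\Gamma_r/\bar\rho.\tag{12}$$

In any other complete round, some branch has $1<\Delta^j_r\le2C\lambda e^{-\mu_r}$. Thus $e^{\mu_r}\le2C\lambda$, and Lemma 2 gives $e^{M^j_k}\le4C\lambda$ in all branches throughout that round. Since $\lambda\le n\tau_\epsilon\le e^{O(L)}$, all $\Sigma^j$ and $\Delta^j_r$ are $O(L)$ there. Each such round raises $\bar\Sigma$ by at least $1/m$, so there are only $O(mL)$ of them.

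Combining this count with (12) and Lemma 3 gives
$$\sum_{r:\,r\lambda\le t_*}\lambda e^{-\mu_r}\lesssim(\tau_f+H)/\bar\rho+m\lambda.\tag{13}$$
Since $g\le2e^{-\mu_r}$ in round $r$, this proves (11) when (1) fails.

Now assume (1). We split $\int g$ into three parts.

- The first two rounds and the final incomplete round contribute at most $3\lambda$.
- By (12), (10) and Lemma 2, the calm rounds with $r\ge2$ contribute at most $22\sum_{r\ge2}\bar\Gamma_r/\bar\rho\le88C^{q-1}H/\bar\rho$.
- By (8), $g\le8\gamma^j_k/\rho_{\min}$. By (10), each remaining round contributes at most $8C^{q-1}\Delta^j_r/\rho_{\min}$. Their total is $\lesssim m/\rho_{\min}\le\lambda$.

This proves (11).

**Step 3: the noise stays small.** In a branch that contains $\xi_i$,
$$\dot b^j_{ci}\le2\sigma^2(2L\sigma\sigma_0)^{q-1}\frac gn\lesssim\frac{\sigma\sigma_0}{n\tau_\epsilon}\,g.$$
A coefficient equals its branch average at the start of the current round plus its increase during that round. Each noisy patch lies in a fraction $n/N$ of the branches, and each branch contains $n$ noisy patches. Therefore
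$$b^j_{ci}\lesssim\frac{\sigma\sigma_0}{\tau_\epsilon}\Big(\frac GN+\frac\lambda n\Big),\qquad \sum_ib^j_{ci}\lesssim\frac{\sigma\sigma_0}{\tau_\epsilon}(G+\lambda).$$
Together with Lemma 2, the second bound gives
$$E\lesssim\frac{KH}{\sqrt d}+\frac{\sigma_0(G+\lambda)}{\tau_\epsilon\sqrt d}.$$
By (2) and (11), both inequalities in (9) hold with a factor of two to spare. Hence $t_*=e^H$, which proves (b).

**Step 4: features and test error.** Under (1), part (a) is (10).

In general, (2) remains true when $H$ is lowered to $L^2$. Since $\mu_r$ is nondecreasing, (13) shows that every time $t\le e^{L^2}$ in round $r$ satisfies
$$te^{-\mu_r}\lesssim\tau_f/\bar\rho+m\lambda.\tag{14}$$
If (1) fails, it follows that $\mu_r\ge2$ for the round containing some time $T_1\lesssim T_f$. This time is in the allowed range because $T_f\le e^{O(L)}$. That round starts with $\bar\Sigma\ge2$, so (10) holds from then on for some channel $c_k$. This proves (a).

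For (c), note that every channel has $\bar w_c\cdot v_k\ge-2L\sigma_0$, and that one has $\bar w_c\cdot v_k\ge1/C$. Thus $\Phi_{\bar w}(v_k)\ge C^{-q}/(2q)$. Since $|\phi(z)|\le|z|^q/q$, an error on fresh noise $\xi$ requires $|\bar w_c\cdot\xi|\ge C^{-2}$ for some $c$.

By (5) and (6), $\|\bar w_c\|\le2\sigma_0\sqrt d+E\sqrt d/L\le3\sigma_0\sqrt d$. Hence $\bar w_c\cdot\xi$ is a centred Gaussian with standard deviation at most $3\sigma\sigma_0$. A union bound over channels gives (c). ∎

### A.2. Exact convergence time of noisy patches

*Proof of Proposition 2.* We write $X\approx Y$ for $X=(1+O(1/C))Y$. By Lemma 1,
$$L^{1-q}\tau_\epsilon\le\omega_l\le2^{q-1}\tau_\epsilon.\tag{15}$$
All times below are at most $\exp(R^q)$, so $E\le\zeta$ by Lemma 2.

**Step 1: the branches synchronize.** The hypotheses imply (2) with $H=L^2$, because $\tau_f\ge L^B$. Let $t_0$ be the last aggregation time not exceeding $e^{L^2}$. By (14), every feature satisfies
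$$M^j_k(t_0)\ge\log t_0-O(L)\ge L^2-O(L).$$
This lower bound and (10) persist after $t_0$, by monotonicity of the coefficients. By (7), a coefficient changes by at most $e^{-L^2+O(L)}\le\zeta$ in any later round. Thus $|b^j_{cp}-\bar b_{cp}|\le\zeta$ after $t_0$.

Put $M_p=\sum_c\phi(\bar b_{cp})$ and $a_{cp}=z^0_{cp}+\bar b_{cp}$. After $t_0$, we have $|z^j_{cp}-a_{cp}|\le2\sigma_p\zeta$, and all training margins exceed $L^2/2$. Hence each example $(v_k,\xi_l)$ has $g\approx e^{-M_k-M_l}$. Also,
$$\dot a_{cp}\approx\|p\|^2\psi(a_{cp})\bar\gamma_p\qquad\text{whenever }a_{cp}\ge\sigma_p\sigma_0/L.\tag{16}$$

Fix $i\in I_k$ and put $T=\min\{T(\xi_i),\exp(R^q)\}$. Proposition 1(b) gives $T>t_0$. On $[t_0,T]$, define
$$s=\frac1N\int_{t_0}^te^{-M_k},\qquad S_l=\int_{t_0}^t\bar\gamma_l\quad(l\in I_k),\qquad S=\sum_{l\in I_k}S_l=\int_{t_0}^t\bar\gamma_k.$$
Since $N=nm$, we have $\dot S_l\approx e^{-M_l}\dot s$.

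**Step 2: the weight spent on each noisy patch.** Put $Y_l=\max_ca_{cl}$. This function is nondecreasing and Lipschitz. Almost everywhere, its derivative is that of a maximizing channel. By (9), $Y_l(t_0)\approx u_l$. Integrating (16) gives
$$S_l\approx\|\xi_l\|^{-2}\int_{Y_l(t_0)}^{Y_l}\frac{dz}{\psi(z)}.$$
We record two facts.

(i) We always have $S_l\le(1+O(1/C))s$. If $Y_l\le2/C$, then $M_l=O(C^{-2})$ up to the current time, so $S_l\approx s$.

(ii) If $1/(2C)\le Y_l\le L^2$, the integral above equals $Y_l(t_0)^{2-q}/(q-2)+O(C^{q-2}+L^2)$. Since $u_l\le L\sigma\sigma_0\le L^{1-B}$, this gives $S_l\approx\omega_l$. If $Y_l<1/(2C)$, the integral is smaller, so $S_l\le(1+O(1/C))\omega_l$.

By (6), $Y_i$ is within $\sigma\zeta$ of $\max_c\bar w_c\cdot\xi_i$. Thus $Y_i\le2/C$ on $[t_0,T]$, and (i) and (ii) give $s\le2\omega_i$. They also give $s(T)\approx\omega_i$ if $T=T(\xi_i)$.

For every $l\in I_k$, we have $\frac d{dt}e^{M_l}\le2C\sigma^2e^{M_l}\dot S_l\le4C\sigma^2\dot s$. By (15), it follows that $M_l=O(L)$, and hence $Y_l\le L^2$. Facts (i) and (ii) therefore cover all cases, and they give
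$$S\approx\sum_{l\in I_k}\min\{s,\omega_l\}.\tag{17}$$

**Step 3: the margin in terms of $S$.** Every channel satisfies $\bar b_{ck}\le4L^2+S$, by Lemma 2 and (5).

For a channel with $z^0_{ck}\ge\sigma_0/L$, (16) gives
$$S\approx\int_{a_{ck}(t_0)}^{a_{ck}}\frac{dz}{\psi(z)}\le L^{q-2}\tau_f+a_{ck},$$
and we have $\phi(\bar b_{ck})\ge a_{ck}-2$.

For a channel with $z^0_{ck}\le0$, put $P=\max_j(z^0_{ck}+b^j_{ck})_+$. It vanishes at time zero and does not increase at aggregations. While $P\le\zeta$, any branch with $z^0_{ck}+b^j_{ck}\ge0$ has $|z^j_{ck}|\le2\zeta$. Hence $\dot P\le4\zeta^2m\bar\gamma_k$ almost everywhere. Lemma 3 with $H=R^q$, together with $m\le R$, gives $P\le4^{q+1}\zeta^2R^{q+1}<\zeta$. So $P$ never reaches $\zeta$, and this channel has $\bar b_{ck}\le L\sigma_0+\zeta\le1$.

Summing over channels,
$$(1-O(1/C))\,C_k^-S-\tilde O(\tau_f)\le M_k\le C_k^+S+O(L^3).\tag{18}$$

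**Step 4: the margin in terms of time.** Lemma 2 and convexity give $M_k\le\log t+O(L)$. On $[t_0,T]$ we have $M_i=O(C^{-2})$, so (10) gives
$$\dot M_k\ge C^{2-2q}\bar\gamma_k\ge C^{2-2q}\dot S_i\ge e^{-O(L)}e^{-M_k}.$$
Since $e^{M_k(t_0)}\ge e^{-O(L)}t_0$, integration yields
$$M_k=\log t+O(L).\tag{19}$$

By (15) and (17)–(19), $\log T\le2^qCN\tau_\epsilon+O(L^3)<R^q$. Thus $T=T(\xi_i)$, and
$$S(T)\approx Q_i:=\sum_{l\in I_k}\min\{\omega_i,\omega_l\}.$$
We have $|I_k|=nm\bar\rho_k$. By (15), $Q_i=\tilde\Theta(nm\bar\rho_k\tau_\epsilon)$ and $Q_i\ge L^{B+1-q}\tau_f$. The additive errors in (18) and (19) are therefore $O(Q_i/C)$, and
$$(1-O(1/C))\,C_k^-Q_i\le\log T(\xi_i)\le(1+O(1/C))\,C_k^+Q_i.$$
Item 3 of Lemma 1 gives (4). Item 2 gives $1\le C_k^-\le C_k^+\le C$, which proves the last assertion. ∎

### A.3. Fewer aggregations

*Proof of Proposition 3(a).* We again work under (9). Step 1 of Appendix A.1 gives $\Sigma^j\ge2$ in every branch by time $2\lambda$, and it does so without using the second aggregation. From then on, each branch has a channel of its own that satisfies (10). The averaged model also has a channel with $\bar b_{ck}\ge2/C$.

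By (8), (10) and Lemma 2,
$$G\le2\lambda+32C^{q-1}H/\rho_{\min}.$$
The rate bound in Step 3 of Appendix A.1 now gives $b^j_{ci}\lesssim\sigma\sigma_0G/(n\tau_\epsilon)$ and $\sum_ib^j_{ci}\lesssim\sigma\sigma_0G/\tau_\epsilon$. Under the modified condition (2), these bounds imply (9) with a factor of two to spare. Hence $t_*=e^H$. The proof of the test error bound is unchanged.

For the upper bound on the learning time, put $A=1+4C\sigma^2\lambda\le e^{O(L)}$. By Lemma 2, $e^{M^j_k(t)}\le A+2C\rho_{jk}(t-\lambda)$ for $\lambda\le t\le\exp(R^q)$. Suppose that branch $j$ has not learned a patch $\xi_i$ paired with $v_k$ by such a time $t$. Then Lemma 3 and (8) give
$$4^q\tau_\epsilon\ge\int_\lambda^t\gamma^j_i\ge\frac1{8Cn\rho_{jk}}\log\Big(1+\frac{2C\rho_{jk}(t-\lambda)}A\Big).$$
Thus $\log t\le O(Cn\rho_{jk}\tau_\epsilon+L)$. This quantity is smaller than $R^q$, so the patch is learned by the stated time. ∎

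*Proof of Proposition 3(b).* Put $H_0=(\sigma\sigma_0)^{2-q}=\sigma^2\tau_\epsilon$, so that $L^B\le H_0\le R^q$. On $[0,e^{H_0}]$, Lemmas 2 and 3 give, for any aggregation times,
$$\int\bar\gamma_i\le4^q\tau_\epsilon,\qquad \int_{\text{one round}}\gamma^j_i\le4^q\tau_\epsilon.\tag{20}$$
Also, by (5) and (6),
$$b^j_{ck}\le\sigma_0\quad\Longrightarrow\quad|z^j_{ck}|\le2L\sigma_0\ \text{ and }\ \dot b^j_{ck}\le(2L)^{q-1}\sigma_0\,\gamma^j_k/\tau_f.\tag{21}$$

Without aggregation there is only one round. Summing (20) over the examples of type $k$ in $D_j$ gives
$$\int\gamma^j_k\le4^qn\rho_{jk}\tau_\epsilon<(2L)^{1-q}\tau_f.$$
By (21), $b^j_{ck}$ never reaches $\sigma_0$ on $[0,e^{H_0}]$. This proves the claim about $v_k$.

It also gives $M^j_k\le C\sigma_0$. By (8), an example $(v_k,\xi_i)$ has $g>1/5$ until $\xi_i$ is learned. By (20), that must happen by time $5\cdot4^qn\tau_\epsilon$, which is smaller than $e^{H_0}$. ∎

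### A.4. Comparison with Mixed-Training and one-shot averaging

*Proof of Proposition 4.* The error bound for a dormant feature is Lemma 4 with $A=2L\sigma_0$.

Put $\theta=\frac12(2L)^{1-q}\tau_f$. Split each coefficient into its average at the start of the current round and its increase during that round. By (21) and continuity, $v_k$ is dormant on $[0,t]$ whenever $\int_0^t\bar\gamma_k$ and all single-round integrals of the $\gamma^j_k$ are below $\theta$. For MT, only the first condition is needed.

(a) The single-round integrals are at most $\rho_1\lambda<\theta$. We have $\int_0^t\bar\gamma_k\le t/K$, which proves the first claim. Each example contains one feature and one noisy patch, so (20) gives
$$\sum_k\int\bar\gamma_k=\sum_i\int\bar\gamma_i\le4^qN\tau_\epsilon.$$
Hence at most $4^qN\tau_\epsilon/\theta=\tilde O(N/\sigma^q)$ features have $\int\bar\gamma_k\ge\theta$.

(b) In the cyclic case, $v_k$ occurs in exactly $n$ examples over all branches. It is therefore paired with at most $n$ noisy patches. By (20), each of the relevant integrals is at most $4^qn\tau_\epsilon<\theta$.

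(c) By the proof of Proposition 3(b), $b^j_{ck}\le\sigma_0$ in every branch except the one where $v_k$ has frequency $\rho_1$. In that branch, $b^j_{ck}\le4H$ by Lemma 2. Thus $|\bar w_c\cdot v_k|\le2L\sigma_0+4H/K$, and Lemma 4 gives the claim. ∎

*Proof of Corollary 4.1.* Take
$$\sigma=K^2,\qquad\sigma_0=K^{-5/2},\qquad\rho_1=\tfrac12,\qquad\rho_2=\dots=\rho_K=\frac1{2K-2}.$$
Let $N=n$ be the least multiple of $2K-2$ above $K^{2q+1/2}$. Take $C=\lceil\log^2K\rceil$, $\delta=1/K$, and the least $d$ that satisfies (3). Set $\lambda=K^{1/4}\tau_f$ and $H=K^{1/3}$. For large $K$, we have $L=C$, and the standing assumptions hold.

Since $q\ge3$, we have $\tau_f=K^{5(q-2)/2}\ge K^{q-1}$. Also, $n\tau_\epsilon=(1+o(1))K^{1/2}\tau_f$. Conditions (1) and (2) follow. Proposition 1(c) bounds the error of DART by $2C\exp(-K/(18C^4))$.

For the other methods, note that $H\le(\sigma\sigma_0)^{2-q}=K^{(q-2)/2}$, that $L^2/\sigma\to0$, and that $n\rho_2\ll\sigma^q$.

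- For MT and for short periods, Proposition 4(a) leaves all but $\tilde O(\sqrt K)$ features dormant.
- For training on a single $D_j$, Proposition 3(b) and Lemma 4 give error at least $\frac12-o(1)$ on $K-1$ types.
- For one-shot averaging, Proposition 4(c) applies, with $4LH/(K\sigma\sigma_0)=4LK^{-1/6}\to0$.

In each case, the balanced test error is at least $\frac12-o(1)$. ∎
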